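# Optimal spectral moment inequalities for diagonal-free quadratic forms in random variables with fat tails

Claude

*Autonomous unpublished manuscript*

## Abstract

The law of a Gaussian quadratic form depends only on the eigenvalues of its matrix. For fat-tailed variables the sizes of the rows and entries also matter, and we ask how far the eigenvalues control them when the matrix is symmetric and diagonal-free. For every spectrum with zero sum, every $q\ge2$ and every i.i.d. mean-zero sequence with finite $q$-th moment, we determine the largest possible $q$-th absolute moment of such a form, up to constants depending only on $q$. The answer involves geometric and harmonic means of matched positive and negative eigenvalues. As an application, we characterize the limit laws of Gaussian diagonal-free forms that are universal over i.i.d. inputs with mean zero and unit variance.

## 1. Introduction

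Inequalities for quadratic forms are often stated through the eigenvalues of the coefficient matrix. Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^\top$ have independent mean-zero components, put $\mu_q=\max_i\|\varepsilon_i\|_q$, and let $A=(a_{ij})$ be a real symmetric matrix with eigenvalue vector $\lambda$. For sub-Gaussian components, the Hanson–Wright inequality in the form of Rudelson and Vershynin (2013) involves only $|\lambda|_2$ and $|\lambda|_\infty$. Under polynomial moments, Lemma B.26 of Bai and Silverstein (2010) gives, for i.i.d. components with unit variance,
$$
\mathbb E|\varepsilon^\top A\varepsilon-\operatorname{tr}A|^q\le C_q\big(\mu_4^{2q}|\lambda|_2^q+\mu_{2q}^{2q}|\lambda|_q^q\big).\tag{1}
$$
Chen (2014) obtained a variant.

Zhang and Zhang (2025) pointed out that (1) is wasteful for diagonal-free matrices, for which $q$ moments suffice. They proved Nagaev-type and Rosenthal-type inequalities in terms of the entrywise norms $\|A\|_{p,q}=[\sum_j(\sum_i|a_{ij}|^p)^{q/p}]^{1/q}$. For $q\ge2$, the sharp entrywise moment bound is
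$$
\mathbb E|\varepsilon^\top A\varepsilon|^q\le C_q\big(\mu_2^{2q}\|A\|_{2,2}^q+\mu_2^q\mu_q^q\|A\|_{2,q}^q+\mu_q^{2q}\|A\|_{q,q}^q\big);\tag{2}
$$
see Giné et al. (2000) and de la Peña et al. (2003). Its last two terms are not functions of $\lambda$. The classical inequalities $\|A\|_{q,q}\le\|A\|_{2,q}\le|\lambda|_q$ turn (2) into the best spectral bound known to us, but they make no use of the zero diagonal. When all off-diagonal entries equal one, the $q$-th powers of these three norms have orders $n^2$, $n^{q/2+1}$ and $n^q$.

This raises a question that does not seem to have been considered: what is the optimal spectral inequality for diagonal-free matrices? We answer it for each spectrum. A zero diagonal forces every row to balance positive against negative eigenvalues. It turns out that the rows are governed by a geometric mean of the two, and the entries by a harmonic mean.

Several ingredients have precedents. The bound $\max_i\sum_ja_{ij}^2\le\lambda_{\max}|\lambda_{\min}|$ is a known consequence of interlacing (cf. Haemers (1995)), and we extend it to a full majorization. Our matching of eigenvalues is the one used by Pinelis (2009) to decompose a mean-zero law optimally into two-point laws, and Lemma 3.3 is a matrix counterpart of his extremal property. Our near-extremal matrices use the theorem of Horn (1954) and plane rotations of the type in Chan and Li (1983). Approximate Schur–Horn converses for commuting tuples, after taking direct sums, appear in Massey and Ravichandran (2016). Theorem 2.3 solves the corresponding problem explicitly for the pair $(A,A^2)$ with $A$ diagonal-free.

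We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, $|x|_q$ for the $\ell_q$ norm of a vector, and $x_+=\max(x,0)$. A symmetric matrix has positive and negative parts $A_+$ and $A_-$, and $|A|=A_++A_-$. The positive constants $C_q,c_q$, and those in $\lesssim$ and $\asymp$, depend only on $q$ unless stated otherwise. The variables $g_0,g_1,\dots$ are independent standard normal, and $g$ is a standard normal vector.

## 2. Main Result

Fix a nonzero $\lambda\in\mathbb R^n$ with $\sum_k\lambda_k=0$. Let $\mathcal A(\lambda)$ be the compact set of real symmetric diagonal-free $n\times n$ matrices with eigenvalues $\lambda$, and put $L=|\lambda|_1/2$.

Lay the positive eigenvalues along $[0,L)$ in decreasing order, each $\lambda_k$ occupying a half-open interval $I_k$ of length $\lambda_k$. Do the same with the moduli of the negative eigenvalues, and put $I_k=\emptyset$ if $\lambda_k=0$. Each $u\in[0,L)$ then lies in one positive interval, of length $\alpha(u)$, and in one negative interval, of length $\beta(u)$. The step functions
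$$
\alpha,\qquad\beta,\qquad G=\sqrt{\alpha\beta},\qquad H=\frac{2\alpha\beta}{\alpha+\beta}
$$
are nonincreasing. For $q\ge2$ define
$$
\mathcal G_q(\lambda)=\int_0^L(\alpha+\beta)\,G^{q-2}\,du,\qquad
\mathcal H_q(\lambda)=\sum_k\Big(\int_{I_k}H^{q/2-1}\,du\Big)^2 .
$$

**Theorem 2.1.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent with $\mathbb E\varepsilon_i=0$ and $\mu_q<\infty$ for some $q\ge2$. Then*
$$
\max_{A\in\mathcal A(\lambda)}\mathbb E|\varepsilon^\top A\varepsilon|^q\le C_q\big(\mu_2^{2q}|\lambda|_2^q+\mu_2^q\mu_q^q\,\mathcal G_q(\lambda)+\mu_q^{2q}\,\mathcal H_q(\lambda)\big).\tag{3}
$$
*If the $\varepsilon_i$ are also identically distributed, the reverse inequality holds with $c_q$ in place of $C_q$.*

Thus no bound depending on $A$ only through its eigenvalues can improve the order of (3), for any spectrum or any i.i.d. law. The theorem rests on the following deterministic result, which determines the largest value of each norm within a factor of four.

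**Theorem 2.2.** *For $q\ge2$, every $A\in\mathcal A(\lambda)$ satisfies*
$$
\|A\|_{2,q}^q\le\mathcal G_q(\lambda),\qquad\|A\|_{q,q}^q\le\mathcal H_q(\lambda).\tag{4}
$$
*Conversely, there exist $A^*,A^{**}\in\mathcal A(\lambda)$ such that, for all $q\ge2$,*
$$
\|A^*\|_{2,q}^q\ge2^{-q-2}\mathcal G_q(\lambda),\qquad
\max\big(\|A^*\|_{q,q}^q,\|A^{**}\|_{q,q}^q\big)\ge2^{-q-2}\mathcal H_q(\lambda).\tag{5}
$$

By the Cauchy–Schwarz inequality and the inequalities between means,
$$
\mathcal H_q\le\int_0^L(\alpha+\beta)H^{q-2}du\le\mathcal G_q\le\int_0^L(\alpha^{q-1}+\beta^{q-1})\,du=|\lambda|_q^q .\tag{6}
$$
Hence (4) refines the classical bounds with no loss in the constant. Both inequalities in (4) are equalities for direct sums of diagonal-free $2\times2$ blocks.

*Remark 1.* The gain comes from asymmetry of the spectrum. Let $q>2$. For $\lambda=(n-1,-1,\dots,-1)$ we have $\mathcal G_q=n(n-1)^{q/2}$ and $\mathcal H_q\asymp n^2$, so the orders mentioned in the introduction are recovered from the eigenvalues alone.

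Next take $\lambda=(K,-1,-\delta,\dots,-\delta)$ with zero sum and $K\ge2$, and let $\delta\to0$. In the limit,
$$
|\lambda|_q^q\asymp K^q,\qquad\mathcal G_q\asymp K^{q/2},\qquad\int_0^L(\alpha+\beta)H^{q-2}du\asymp K,\qquad\mathcal H_q\asymp1 .
$$
In particular, (5) fails if $\mathcal H_q$ is replaced by the simpler integral following it in (6).

*Remark 2.* Theorem 2.1 of Zhang and Zhang (2025) bounds the tail of $\varepsilon^\top A\varepsilon$ through $\|A\|_{2,q}^q$ and $\|A\|_{q,q}^q$. Inserting (4) gives a spectral Nagaev-type inequality. Under the assumptions for (3), for $A\in\mathcal A(\lambda)$ and $y\gtrsim\mu_2\mu_q|\lambda|_2$,
$$
\mathbb P(|\varepsilon^\top A\varepsilon|\ge y)\lesssim\frac{\mu_2^q\mu_q^q\,\mathcal G_q(\lambda)+\mu_q^{2q}\,\mathcal H_q(\lambda)}{y^q}+\exp\Big(-\frac{y}{C_q\mu_2^2|\lambda|_2}\Big).
$$
We claim optimality only for the moment bound (3).

The first inequality in (4) is part of a Schur–Horn-type theorem for the squared row norms $r_i(A)=\sum_ja_{ij}^2$. Write $x^{(m)}$ for the concatenation of $m$ copies of a vector $x$.

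**Theorem 2.3.** *For $x\in[0,\infty)^n$, consider the condition*
$$
\sum_if(x_i)\le\int_0^L\Big(\frac1\alpha+\frac1\beta\Big)f(\alpha\beta)\,du\quad\text{for all convex }f:[0,\infty)\to\mathbb R\text{ with }f(0)=0.\tag{7}
$$

(i) *For every $A\in\mathcal A(\lambda)$, the vector $r(A)$ satisfies (7).*

(ii) *If $x$ satisfies (7) and $\delta>0$, there exist $m$ and $A\in\mathcal A(\lambda^{(m)})$ with $|r(A)-x^{(m)}|_\infty<\delta$.*

(iii) *For $q\ge2$, $\max_{A\in\mathcal A(\lambda^{(m)})}\|A\|_{2,q}^q/\mathcal G_q(\lambda^{(m)})\to1$ as $m\to\infty$.*

Passing from $(x,\lambda)$ to $(x^{(m)},\lambda^{(m)})$ multiplies both sides of (7) by $m$. So (7) is necessary as well as sufficient for the approximation property in (ii).

*Remark 3.* For an adjacency matrix, (i) majorizes the degree sequence of a graph in terms of its spectrum. It also bears on the operator $\mathcal D(A)=A^2-\operatorname{diag}(A^2)$ of Zhang and Zhang (2025). Taking $f(x)=x^2$ gives
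$$
\|\mathcal D(A)\|_{2,2}^2=|\lambda|_4^4-\|A\|_{2,4}^4\ge\int_0^L(\alpha+\beta)(\alpha-\beta)^2\,du .
$$

We finally turn to limit laws. The possible weak limits of centered Gaussian quadratic forms are the laws of
$$
W=\sigma g_0+\sum_{k\ge1}\theta_k(g_k^2-1),\qquad\sum_k\theta_k^2<\infty;\tag{8}
$$
see Nourdin and Poly (2012). Nourdin et al. (2010) showed that the normal and centered chi-square laws are universal for homogeneous sums: convergence for Gaussian inputs implies convergence for other standardized inputs. For forms of order two we can list all laws with this property.

**Theorem 2.4.** *Let $\varepsilon_1,\varepsilon_2,\dots$ be i.i.d. and non-Gaussian, with mean zero and unit variance, and let $W$ be as in (8). The following are equivalent.*

(a) *For every sequence of symmetric diagonal-free matrices $A_n$, of arbitrary orders, $g^\top A_ng\Rightarrow W$ implies $\varepsilon^\top A_n\varepsilon\Rightarrow W$.*

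(b) *The $\theta_k$ are all nonnegative or all nonpositive.*

For example, the Rosenblatt laws and the centered Cramér–von Mises law are universal. One coefficient of the opposite sign destroys universality for every non-Gaussian input.

## 3. Proof

We first record two known results and prove two lemmas on matrices.

**Lemma 3.1** (cf. Giné et al. (2000)). *Let $A$ be symmetric and diagonal-free, and let $\varepsilon$ be as in Theorem 2.1. Then (2) holds. For i.i.d. components, its reverse holds with a constant $c_q$.*

*Proof of Lemma 3.1.* For independent mean-zero vectors in a Euclidean space, Rosenthal's inequality reads
$$
\mathbb E\Big|\sum_jX_j\Big|_2^q\asymp\sum_j\mathbb E|X_j|_2^q+\Big(\sum_j\mathbb E|X_j|_2^2\Big)^{q/2}.
$$
The upper bound is in Pinelis (1994), and the lower bound follows from symmetrization and Jensen's inequality. Let $\varepsilon'$ be an independent copy of $\varepsilon$. Theorem 1 of de la Peña (1992) gives $\mathbb E|\varepsilon^\top A\varepsilon|^q\asymp\mathbb E|\varepsilon^\top A\varepsilon'|^q$. In the i.i.d. case, three applications of Rosenthal's inequality yield
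$$
\begin{aligned}
\mathbb E|\varepsilon^\top A\varepsilon'|^q&\asymp\mu_q^q\,\mathbb E|A\varepsilon|_q^q+\mu_2^q\,\mathbb E|A\varepsilon|_2^q,\\
\mathbb E|A\varepsilon|_q^q&\asymp\mu_q^q\|A\|_{q,q}^q+\mu_2^q\|A\|_{2,q}^q,\\
\mathbb E|A\varepsilon|_2^q&\asymp\mu_q^q\|A\|_{2,q}^q+\mu_2^q\|A\|_{2,2}^q .
\end{aligned}
$$
The upper bounds do not require identical distributions. ∎

**Lemma 3.2** (cf. Rotar' (1979) and Theorem 2.6 in Caravenna et al. (2017)). *Let $\varepsilon_i$ be i.i.d. with mean zero and unit variance. Let $P_n$ be multilinear polynomials of degree at most two whose sums of squared coefficients are bounded. Suppose that the sum of the squared coefficients of the monomials containing the $i$-th variable tends to zero uniformly in $i$. Then $\mathbb Ef(P_n(\varepsilon))-\mathbb Ef(P_n(g))\to0$ for every bounded $f\in C^3$ with three bounded derivatives.*

**Lemma 3.3.** *Let $A\in\mathcal A(\lambda)$ and $\gamma\ge1$. Put $w=1/\alpha+1/\beta$ and $M_\gamma=(\alpha^{\gamma-1}+\beta^{\gamma-1})/w$, so that $M_1=H$ and $M_2=\alpha\beta$. For every convex $f:[0,\infty)\to\mathbb R$ with $f(0)=0$,*
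$$
\sum_if\big((|A|^\gamma)_{ii}\big)\le\int_0^Lf(M_\gamma)\,w\,du .
$$

*Proof of Lemma 3.3.* For $f(x)=x$, both sides equal $\sum_k|\lambda_k|^\gamma$. Only finitely many values of $f$ occur, so by piecewise linear interpolation it suffices to treat $f(x)=(x-\tau)_+$ with $\tau>0$.

The functions $\phi=\alpha^{\gamma-1}-\tau/\alpha$ and $\psi=\beta^{\gamma-1}-\tau/\beta$ are nonincreasing, and $\phi+\psi=(M_\gamma-\tau)w$. Consider the closed intervals with endpoints $\phi(u)$ and $-\psi(u)$. One endpoint is nonincreasing in $u$ and the other is nondecreasing, so no interval lies strictly to one side of another. They therefore have a common point $\theta$. This means that $\phi-\theta$ and $\psi+\theta$ never have strictly opposite signs.

Since $A$ is diagonal-free, the matrix $B=|A|^\gamma-\theta A-\tau I$ has diagonal entries $(|A|^\gamma)_{ii}-\tau$. Using $B\preceq B_+$, we obtain
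$$
\begin{aligned}
\sum_i(B_{ii})_+&\le\sum_k\big(|\lambda_k|^\gamma-\theta\lambda_k-\tau\big)_+\\
&=\int_0^L\big[(\phi-\theta)_++(\psi+\theta)_+\big]du=\int_0^L(\phi+\psi)_+\,du .\qquad∎
\end{aligned}
$$

We now construct $A^*$. Zero eigenvalues will correspond to zero rows and columns, so assume that there are none. Relabel the eigenvalues as $\lambda_0,\dots,\lambda_{n-1}$ by the following rule, where $s_k=\lambda_0+\dots+\lambda_{k-1}$. Start with $\lambda_0=\lambda_{\max}$. For $k\ge1$, let $\lambda_k$ have the largest modulus among the unused eigenvalues of sign opposite to $s_k$. If $s_k=0$, choose in the same way among those with the sign of $\lambda_{k-1}$. A choice exists because the unused eigenvalues sum to $-s_k$.

Split the indices into maximal runs $R_0=\{0\},R_1,R_2,\dots$ of consecutive eigenvalues of equal sign. For $k\in R_j$ with $j\ge1$, let $k^*$ be the last index of $R_{j-1}$.

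Before step $k$, the positive and the negative intervals already used cover two initial segments of $[0,L)$ whose lengths differ by $|s_k|$. The interval $I_k$ is attached to the shorter one. Hence the left endpoints $u_k$ of the $I_k$ are nondecreasing, and $I_{k^*}$ ends at $u_k+|s_k|$. With $u_n=L$, the possibly empty sets
$$
J_k=I_k\cap I_{k^*}=[u_k,u_{k+1}),\qquad1\le k\le n-1,\tag{9}
$$
partition $[0,L)$.

Let $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_{n-1})$, with coordinate vectors $e_0,\dots,e_{n-1}$. Put $z_1=e_0$ and, for $1\le k\le n-1$,
$$
t_k=\frac{|s_k|}{|s_k|+|\lambda_k|},\qquad v_k=\sqrt{1-t_k}\,z_k-\sqrt{t_k}\,e_k,\qquad z_{k+1}=\sqrt{t_k}\,z_k+\sqrt{1-t_k}\,e_k .
$$
Set $v_n=z_n$ and $t_n=0$. Then $v_1,\dots,v_n$ is an orthonormal basis, and we define $A^*$ by $a^*_{kl}=v_k^\top\Lambda v_l$.

**Lemma 3.4.** *The matrix $A^*$ belongs to $\mathcal A(\lambda)$, and $r_k(A^*)\ge|s_k\lambda_k|$ for $1\le k\le n-1$. If $k<l$ lie in the same run, then $(a^*_{kl})^2\ge|\lambda_k\lambda_l|$.*

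*Proof of Lemma 3.4.* Suppose $z_k^\top\Lambda z_k=s_k$, as holds for $k=1$. Since $z_k^\top\Lambda e_k=0$ and $s_k\lambda_k\le0$,
$$
v_k^\top\Lambda v_k=0,\qquad z_{k+1}^\top\Lambda z_{k+1}=s_{k+1},\qquad(v_k^\top\Lambda z_{k+1})^2=|s_k\lambda_k| .
$$
By induction and $s_n=0$, the matrix $A^*$ is diagonal-free.

The vectors $v_1,\dots,v_k,z_{k+1}$ form an orthonormal basis of $\operatorname{span}(e_0,\dots,e_k)$, and this span contains $\Lambda v_k$. For $l>k$ it follows that
$$
(a^*_{kl})^2=|s_k\lambda_k|\,\langle v_l,z_{k+1}\rangle^2,\qquad\langle v_l,z_{k+1}\rangle^2=t_{k+1}\cdots t_{l-1}(1-t_l).\tag{10}
$$
Summing gives $\sum_{l>k}(a^*_{kl})^2=|s_k\lambda_k|$. For $l\le n-1$, (10) can be rewritten as
$$
(a^*_{kl})^2=|\lambda_k\lambda_l|\prod_{i=k+1}^l\frac{|s_{i-1}|}{|s_i|+|\lambda_i|}.
$$
If $i-1$ and $i$ lie in the same run, then $|s_{i-1}|=|s_i|+|\lambda_{i-1}|\ge|s_i|+|\lambda_i|$. Within a run, every factor is therefore at least one. ∎

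*Proof of Theorem 2.2.* **Step 1: the upper bounds.** The first inequality in (4) is Lemma 3.3 with $\gamma=2$ and $f(x)=x^{q/2}$. The second is an equality for $q=2$, so let $p=q/2-1>0$.

Put $d_i=|A|_{ii}$ and $\Delta=\operatorname{diag}(d_i^p)$. The positive semidefinite matrices $A_+$ and $A_-$ both have diagonal $(d_i/2)$, so $|a_{ij}|\le\sqrt{d_id_j}$. As $\operatorname{tr}(\Delta A_+\Delta A_-)\ge0$,
$$
\|A\|_{q,q}^q\le\sum_{i,j}a_{ij}^2d_i^pd_j^p=\operatorname{tr}(\Delta A\Delta A)\le\operatorname{tr}(\Delta A_+\Delta A_+)+\operatorname{tr}(\Delta A_-\Delta A_-).\tag{11}
$$
For $\tau\ge0$, apply Lemma 3.3 with $\gamma=1$ and the convex function $f(x)=\frac12(x^{p+1}-\tau x)_+$. Since $wH=2$, this gives
$$
\sum_i\frac{d_i}2(d_i^p-\tau)_+\le\int_0^L(H^p-\tau)_+\,du .\tag{12}
$$

Let $n_+$ be the rank of $A_+$, and let $U_k$ be the sum of its $k$ largest eigenvalues, with $U_0=0$. Let $\nu_1\ge\nu_2\ge\cdots\ge0$ be the eigenvalues of $A_+^{1/2}\Delta A_+^{1/2}$, at most $n_+$ of which are nonzero. For $k\le n_+$, let $\Pi$ be the orthogonal projection onto the first $k$ eigenvectors of this matrix.

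The numbers $\omega_i=(A_+^{1/2}\Pi A_+^{1/2})_{ii}$ satisfy $0\le\omega_i\le d_i/2$. By Ky Fan's principle, $\sum_i\omega_i=\operatorname{tr}(\Pi A_+)\le U_k$. Take $\tau$ to be the left limit of $H^p$ at $U_k$. Then (12) and the monotonicity of $H$ give
$$
\nu_1+\dots+\nu_k=\sum_i\omega_id_i^p\le\tau U_k+\int_0^L(H^p-\tau)_+\,du=\int_0^{U_k}H^p\,du .
$$
With $\eta_k=\int_{U_{k-1}}^{U_k}H^p\,du$, summation by parts yields $\sum_k\nu_k^2\le\sum_k\nu_k\eta_k$. By the Cauchy–Schwarz inequality,
$$
\operatorname{tr}(\Delta A_+\Delta A_+)=\sum_k\nu_k^2\le\sum_k\eta_k^2 .
$$
The right-hand side is the contribution of the positive intervals to $\mathcal H_q$. The same argument applies to $A_-$, and (11) completes the proof of (4).

**Step 2: the rows of $A^*$.** Call $k\in\{1,\dots,n-1\}$ good if $|s_k|\ge|\lambda_{k^*}|/4$. If $k$ is not good, $J_k$ lies in the last quarter of $I_{k^*}$. The last quarters of the positive intervals fill at most a quarter of any initial segment of $[0,L)$, and likewise for the negative intervals. So the good $J_k$ fill at least half of every initial segment.

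The function $F=(\alpha+\beta)G^{q-2}$ is nonnegative and nonincreasing, whence $\mathcal G_q\le2\sum_{k\text{ good}}\int_{J_k}F\,du$. By (9), the length of $J_k$ is at most
$$
\ell_k=\min(|\lambda_k|,|\lambda_{k^*}|).
$$
For good $k$, Lemma 3.4 therefore gives
$$
\int_{J_k}F\,du\le2|\lambda_k\lambda_{k^*}|^{q/2}\le2^{q+1}|s_k\lambda_k|^{q/2}\le2^{q+1}r_k(A^*)^{q/2}.
$$
This proves the first inequality in (5).

**Step 3: the matrix $A^{**}$.** Let $y_j$ be the minimum of the $j$-th largest positive eigenvalue and the $j$-th largest modulus of a negative eigenvalue, whenever both exist. The vector $(y_1,-y_1,y_2,-y_2,\dots,0,\dots,0)\in\mathbb R^n$ has zero sum and arises from a rearrangement of $\lambda$ by moving coordinates toward zero. It is therefore majorized by $\lambda$. By Horn (1954), it is the diagonal of a real symmetric matrix with eigenvalues $\lambda$.

The $j$-th $2\times2$ diagonal block of this matrix has eigenvalues $\pm y_j'$ with $y_j'\ge y_j$. A rotation of its two coordinates makes the block diagonal-free, with off-diagonal entries $\pm y_j'$, and leaves the other diagonal blocks unchanged. After all these rotations we obtain $A^{**}\in\mathcal A(\lambda)$ with
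$$
\|A^{**}\|_{q,q}^q\ge2\sum_jy_j^q .\tag{13}
$$

**Step 4: the entries.** Put $S_j=\sum_{k\in R_j}\ell_k^{q/2}$ for $j\ge1$, with $S_0=0$ and $S_j=0$ beyond the last run. On $J_k$ we have $H\le2\ell_k$, so $\int_{J_k}H^{q/2-1}du\le2^{q/2-1}\ell_k^{q/2}$. The intervals $I_k$, $k\in R_j$, are disjoint, and by (9) they are covered by the $J_l$ with $l\in R_j\cup R_{j+1}$, $l\ge1$. Hence
$$
\mathcal H_q\le2^{q-2}\sum_{j\ge0}(S_j+S_{j+1})^2\le2^q\sum_{j\ge1}S_j^2 .\tag{14}
$$

Let $k_j$ be the first index of $R_j$. Within a run $\ell_k$ is nonincreasing, so $\ell_k^q\le(\ell_{k-1}\ell_k)^{q/2}$ for $k\ne k_j$. Expanding the square and using Lemma 3.4,
$$
S_j^2\le\ell_{k_j}^q+3\sum_{k<l\text{ in }R_j}(\ell_k\ell_l)^{q/2}\le\ell_{k_j}^q+3\sum_{k<l\text{ in }R_j}|a^*_{kl}|^q .
$$
The runs alternate in sign. So each of $\lambda_{k_j}$ and $\lambda_{k_j^*}$ is preceded by at least $\lceil j/2\rceil-1$ eigenvalues of its own sign, and $\ell_{k_j}\le y_{\lceil j/2\rceil}$. Together with (13) and (14), this gives
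$$
\mathcal H_q\le2^q\Big(\|A^{**}\|_{q,q}^q+\tfrac32\|A^*\|_{q,q}^q\Big),
$$
and the second inequality in (5) follows. ∎

*Proof of Theorem 2.1.* Since $\|A\|_{2,2}=|\lambda|_2$, inequality (3) follows from Lemma 3.1 and (4). In the i.i.d. case, average the lower bounds of Lemma 3.1 for $A^*$ and $A^{**}$ and apply (5). ∎

*Proof of Theorem 2.3.* Part (i) is Lemma 3.3 with $\gamma=2$.

Let $n_0$ be the number of zero eigenvalues. As $\int_0^Lw\,du=n-n_0$, the formula
$$
\int f\,d\rho=\frac1n\Big(n_0f(0)+\int_0^Lf(\alpha\beta)\,w\,du\Big)
$$
defines a probability measure $\rho$. Let $B_m$ be the matrix $A^*$ built from $\lambda^{(m)}$. We claim that the empirical law of $r(B_m)$, which is supported in $[0,|\lambda|_\infty^2]$, converges to $\rho$. The constants in this argument may depend on $\lambda$, but not on $m$.

The step functions of $\lambda^{(m)}$ are $\alpha(u/m)$ and $\beta(u/m)$. Let $K$ be a maximal interval on which $(\alpha,\beta)$ takes a constant value $(a,b)$. The indices with $u_k/m\in K$ form a consecutive stretch, starting at some $k_0$, of size $m|K|(1/a+1/b)+O(1)$. Only the eigenvalues $a$ and $-b$ occur in it. For $k\ge1$ in the stretch, $v_k^\top\Lambda v_k=0$ gives
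$$
r_k(B_m)-ab=v_k^\top(\Lambda-aI)(\Lambda+bI)v_k .
$$
Only coordinates before $k_0$ contribute. If $k_0\ge1$, their total squared weight in $v_k$ is $\langle v_k,z_{k_0}\rangle^2$. Since $|s_i|\le|\lambda|_\infty$, all $t_i$ are at most some $t<1$ independent of $m$. By (10), $r_k(B_m)=ab+O(t^{k-k_0})$. Adding the $mn_0$ zero rows proves the claim. Part (iii) follows from the claim and (4), because $\mathcal G_q(\lambda^{(m)})=mn\int x^{q/2}d\rho$.

For (ii), arrange $r(B_m)$ in decreasing order and average it over $n$ consecutive blocks of length $m$, obtaining $\bar r_m\in\mathbb R^n$. By the claim, $\bar r_m\to\pi$, where $\pi_k$ is the average of the decreasing quantile function of $\rho$ over $((k-1)/n,k/n)$. Condition (7) says that the empirical law of $x$ is below $\rho$ in the convex order. Thus $x$ is majorized by $\pi$, and $x=S\pi$ for a doubly stochastic matrix $S$.

Fix $m$ with $|S\bar r_m-x|_\infty<\delta$. The vector $(S\bar r_m)^{(m)}$ is a doubly stochastic image of $r(B_m)$. By Birkhoff's theorem and the density of dyadic rationals, there are permutation matrices $T_1,\dots,T_N$, with $N$ a power of two, such that
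$$
\Big|\frac1N\sum_lT_l\,r(B_m)-x^{(m)}\Big|_\infty<\delta .
$$
Let $O$ be an orthogonal Hadamard matrix, with entries $\pm N^{-1/2}$, and set
$$
A=(O\otimes I)\Big(\bigoplus_lT_lB_mT_l^\top\Big)(O\otimes I)^\top .
$$
Every diagonal block of $A$ equals $N^{-1}\sum_lT_lB_mT_l^\top$, and every diagonal block of $A^2$ equals $N^{-1}\sum_lT_lB_m^2T_l^\top$. Hence $A\in\mathcal A(\lambda^{(mN)})$ and $|r(A)-x^{(mN)}|_\infty<\delta$. ∎

*Proof of Theorem 2.4.* **(b) implies (a).** After a change of sign, assume that all $\theta_k\ge0$. Since $\mathbb Ee^{-x(g_1^2-1)}\le e^{x^2}$ for $x\ge0$, we have $\mathbb Ee^{-tW}<\infty$ for every $t>0$.

Let $g^\top A_ng\Rightarrow W$. A centered Gaussian quadratic form has kurtosis at most 15, so tightness and the Paley–Zygmund inequality show that $\|A_n\|_{2,2}$ is bounded. Suppose that $\lambda_{\min}(A_n)\to-b<0$ along a subsequence. Diagonalizing and passing to a further subsequence, we find that $W$ has the law of $-bg_1^2+Z$, with $Z$ independent of $g_1$. Then $\mathbb Ee^{-W/b}=\infty$, a contradiction.

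Hence $\lambda_{\max}(A_n)|\lambda_{\min}(A_n)|\to0$. This product bounds $\max_ir_i(A_n)$, by Theorem 2.3(i) with $f(x)=(x-\alpha(0)\beta(0))_+$. Lemma 3.2 now gives (a).

**(a) implies (b).** Suppose, after relabeling, that $\theta_1=a>0$ and $\theta_2=-b<0$. Take an orthogonal Hadamard matrix of order $N_n\ge n^2+3n$, with first column $h_n$. Let $B_n$ have the columns of this matrix as eigenvectors, with the following eigenvalues:

- $a-b$, attached to $h_n$;
- $\theta_3,\dots,\theta_n$;
- $n$ pairs $\pm\sigma/(2\sqrt n)$;
- equal numbers in the remaining places, chosen so that the trace is zero.

The squares in the last group sum to at most $n^{-1}\sum_k\theta_k^2$. Both $B_n$ and $B_n^2$ have constant diagonal, so $B_n$ is diagonal-free and $\max_ir_i(B_n)\to0$. Define the symmetric diagonal-free matrix $A_n$ by
$$
x^\top A_nx=2\sqrt{ab}\,\frac{x_1-x_2}{\sqrt2}\,h_n^\top\tilde x+\tilde x^\top B_n\tilde x,\qquad\tilde x=(x_3,\dots,x_{N_n+2})^\top .
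$$
Put
$$
V(\xi)=2\sqrt{ab}\,\xi g_1+(a-b)(g_1^2-1),\qquad Z=\sigma g_0+\sum_{k\ge3}\theta_k(g_k^2-1).
$$
Then $g^\top A_ng\Rightarrow V(g_2)+Z$. This limit has the law of $W$, because the quadratic part of $V(g_2)$ has eigenvalues $a$ and $-b$. Conditioning on $\varepsilon_1,\varepsilon_2$ and applying Lemma 3.2, we also get
$$
\varepsilon^\top A_n\varepsilon\Rightarrow V(\xi)+Z,\qquad\xi=(\varepsilon_1-\varepsilon_2)/\sqrt2,
$$
with $\xi$ independent of the $g_k$.

The law of $Z$ is infinitely divisible, so its characteristic function has no zeros. Thus (a) forces $V(\xi)$ and $V(g_2)$ to have the same law. In particular $\xi g_1$, and hence $\xi$, has moments of all orders. The odd moments of $\xi$ vanish by symmetry. Moreover, $\mathbb EV(\xi)^{2k}$ is a positive multiple of $\mathbb E\xi^{2k}$ plus a fixed combination of lower moments of $\xi$. By induction, $\xi$ has the standard normal moments and is therefore normal. Cramér's decomposition theorem then shows that $\varepsilon_1$ is Gaussian, contrary to assumption. ∎
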